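\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QI}{\mathcal{QI}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{p_{\min}}
\allowdisplaybreaks

\begin{document}
\title[Common Identification without Full Support]{Common Identification without Full Support and the Speed of Common Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cripps (2024) showed that, with finitely many states and finite i.i.d.\ signals, agents commonly learn what they commonly identify, provided each pair of agents' signals has full support. We remove this proviso and find the limiting common $q$-beliefs for all but finitely many $q$. Conditional on a commonly identified event, and for $q$ near one, common $q$-belief in it arrives at the same exponential rate as mutual $q$-belief. Conditional on a single state it can be slower by an arbitrarily large factor. We give a formula for this second rate. The formula is exact for fixed $q$ near one under pairwise full support, and without that assumption for $q=1-e^{-\delta t}$ in the limit $\delta\to0$.
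\end{abstract}
\maketitle

\section{Introduction}

Cripps, Ely, Mailath and Samuelson (2008), CEMS below, proved that agents who each learn a state from finite i.i.d.\ private signals also learn it commonly. Cripps (2024) allowed some of the finitely many states to be indistinguishable to some agents. He showed that the agents commonly learn the finest common coarsening of the partitions they learn individually. His result needs an assumption that CEMS did not make: in every state, every pair of agents can observe every pair of signals. This rules out any random quantity that two agents both see, such as a price or an announcement.

We work in the same finite i.i.d.\ model and drop that assumption. Proposition \ref{what} shows that the characterization holds for every joint distribution of the signals. It also determines, for all but finitely many $q$, which sets of states become common $q$-belief in each state. The agents do not even need to know how their signals are correlated (Corollary \ref{unknown}).

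Agents who must coordinate at a finite date care about how quickly this happens. Frick, Iijima and Ishii (2023), FII below, study the case where everybody identifies every state. They show that, in each state, the probability that common $q$-belief fails vanishes at the rate of the slowest individual's learning. When states are unidentified, only part of this conclusion survives. For $q$ near one, the two rates still agree conditional on a commonly identified \emph{event} (Proposition \ref{event}). Conditional on a \emph{state} in that event, their ratio can be arbitrarily large (Example \ref{eg}). Proposition \ref{state} gives a lower bound on the rate in each state, valid for all information structures and all $q$. The bound is exact for fixed $q$ near one under Cripps's assumption. Without the assumption it is exact for confidence levels $1-e^{-\delta t}$ as $\delta\to0$.

We take from CEMS the matrices that predict one agent's signal frequencies from another's, and from FII the observation that these matrices do not increase relative entropy. Our evident events are different from theirs. They bound the frequency of every set of signals by a concave function of its probability, a device that Lov\'asz and Simonovits (1990) used to study the mixing of Markov chains. Each of these bounds either passes from one agent to another with certainty or passes with room to spare. Rospuskova, Tamuz and Zhang (2026) use a similar dichotomy for agents who observe overlapping parts of a network.

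Section 2 sets out the model and a running example. Section 3 constructs the evident events and characterizes what is commonly learned. Section 4 studies the speed of learning. The proofs of one lemma and of two converse bounds are in the Appendix.

\section{The Model and Definitions}

The agents are $\ell\in\{1,\dots,L\}$, with $L\ge2$. A state $\theta$ is drawn from a finite set $\Theta$ according to a common prior $p$, and $\pmin:=\min_\theta p^\theta>0$. Given $\theta$, a profile of signals is drawn independently in each period from $\pi^\theta\in\Delta(X_1\times\dots\times X_L)$. Agent $\ell$ sees only the $\ell$th coordinate. The sets $X_\ell$ are finite and $n:=\max_\ell|X_\ell|$.

Write $\phi^\theta_\ell$ for agent $\ell$'s marginal, $X^\theta_\ell$ for its support, and $\pi^\theta_{\ell k}$ for the marginal of the pair $\ell\ne k$. The assumption of Cripps (2024) is the following. We use it only in part (3) of Proposition \ref{state}.

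\begin{assumption}\label{fs}
$\pi^\theta_{\ell k}(x,y)>0$ for all $\theta$, all $\ell\ne k$ and all $(x,y)\in X_\ell\times X_k$.
\end{assumption}

Let $\Omega:=\bigcup_\theta\{\theta\}\times(\supp\pi^\theta)^\infty$. Its probability measure is $\PP$, and $\PP^\theta$ is this measure conditional on $\theta$. Sets of states are treated as events, and $\neg F$ is the complement of $F$. Agent $\ell$'s first $t$ signals form her history $h_{\ell t}$, which has empirical measure $\hat\phi_{\ell t}$. Measures are row vectors, and $\|\cdot\|$ is half the $\ell^1$ norm. For probability vectors, $\|\nu-\nu'\|=\max_Y(\nu(Y)-\nu'(Y))$.

\subsection{Common Identification and Common Learning}

\begin{definition}[Cripps, 2024]
Agent $\ell$'s \emph{identification partition} has the cells $Q_\ell(\theta):=\{\theta':\phi^{\theta'}_\ell=\phi^\theta_\ell\}$. The finest common coarsening of these $L$ partitions is $\QI$. We call a union of cells of $\QI$ \emph{commonly identified}.
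\end{definition}

\begin{example}[Uncertainty about What Is Public]\label{eg}
Two agents have the signals $\{1,2,3,4\}$, and there are eight equally likely states. Let $u_f:=\frac12(f,f,1-f,1-f)$, so that $u_{1/2}$ is uniform.

Six of the states, $\theta_{ij}$, are indexed by the pairs of signals. In $\theta_{ij}$ agent 1's signal is uniform. If it lies outside $\{i,j\}$, agent 2 sees the same signal. Otherwise a fair coin decides whether he sees $i$ or $j$. Both marginals are $u_{1/2}$, and Assumption \ref{fs} fails.

In the other two states the signals are independent. The marginals of agents 1 and 2 are $(u_{1/2},u_{4/5})$ in $\theta_0$ and $(u_{4/5},u_{(1-\gamma)/2})$ in $\theta_*$, where $0<\gamma<1$. Agent 1 can single out only $\theta_*$, while agent 2 can single out $\theta_*$ and $\theta_0$. Hence $\QI=\{Q,\{\theta_*\}\}$ with $Q=\Theta\setminus\{\theta_*\}$.
\end{example}

Individual, mutual and common $q$-belief in an event $F$ are
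$$
B^q_{\ell t}(F):=\{\PP(F\mid h_{\ell t})\ge q\},\qquad
B^q_t(F):=\bigcap_\ell B^q_{\ell t}(F),\qquad
C^q_t(F):=\bigcap_{m\ge1}[B^q_t]^m(F).
$$
An event $G$ is \emph{$q$-evident} if $G\subset B^q_t(G)$.

\begin{result}[Monderer and Samet, 1989]\label{ms}
$C^q_t(F)$ is the largest $q$-evident event contained in $B^q_t(F)$.
\end{result}

\begin{definition}
A set $E\subset\Theta$ is \emph{commonly learned} if $\PP^\theta(C^q_t(E))\to1$ for all $\theta\in E$ and all $q\in(0,1)$.
\end{definition}

We will compare the learning model with a static one in which each agent is simply told $Q_\ell(\theta)$. Its belief operators are
$$
b^q(E):=\{\theta: p(E\mid Q_\ell(\theta))\ge q\ \text{for all }\ell\},\qquad c^q(E):=\bigcap_{m\ge1}[b^q]^m(E).
$$
Call $q\in(0,1)$ \emph{critical} if $q=p(G\mid Q_\ell(\theta))$ for some $G\subset\Theta$, $\ell$ and $\theta$. There are finitely many critical values, and none exceeds $1-\pmin$. When $q>1-\pmin$, the inequality $p(E\mid Q_\ell(\theta))\ge q$ means $Q_\ell(\theta)\subset E$. Then $c^q(E)$ is the union of the cells of $\QI$ contained in $E$.

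\section{Common Learning}

\subsection{Individual Learning and Prediction}

We use three standard facts. Let $H(\nu\|\phi):=\sum_x\nu(x)\log(\nu(x)/\phi(x))\in[0,\infty]$ denote relative entropy. First, by Bayes' rule,
\begin{equation}\label{bayes}
\PP(\theta\mid h_{\ell t})\ \text{ is proportional to }\ p^\theta e^{-tH(\hat\phi_{\ell t}\|\phi^\theta_\ell)}.
\end{equation}
Second, $\hat\phi_{\ell t}$ takes at most $(t+1)^n$ values, and each empirical measure $\nu$ of $t$ signals satisfies
\begin{equation}\label{types}
(t+1)^{-n}e^{-tH(\nu\|\phi^\theta_\ell)}\le\PP^\theta(\hat\phi_{\ell t}=\nu)\le e^{-tH(\nu\|\phi^\theta_\ell)}
\end{equation}
(Cover and Thomas, 1991, Section 12.1).

Third, define $M^\theta_{\ell k}(x,y):=\pi^\theta_{\ell k}(x,y)/\phi^\theta_\ell(x)$ for $x\in X^\theta_\ell$. This stochastic matrix maps $\phi^\theta_\ell$ to $\phi^\theta_k$ and does not increase distances. Given $\theta$ and a history $h_{\ell t}$ that is possible in $\theta$, agent $k$'s signals are independent draws from rows of $M^\theta_{\ell k}$. The inequality of Hoeffding (1963), applied to each subset of $X_k$, gives
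\begin{equation}\label{hoeff}
\PP^\theta\left(\|\hat\phi_{kt}-\hat\phi_{\ell t}M^\theta_{\ell k}\|>\eta\mid h_{\ell t}\right)\le2^ne^{-2\eta^2t}.
\end{equation}

Under Assumption \ref{fs} the matrices are strict contractions, so balls around the marginals absorb the prediction error in (\ref{hoeff}). Without it they need not.

\setcounter{example}{0}
\begin{example}[Continued]
Fix a small $\eps$, let $t$ be a multiple of four, and put $j=\lfloor\eps t\rfloor$. Suppose agent 1's signal counts are $(\frac t4+j,\frac t4,\frac t4,\frac t4-j)$. She is within $\eps$ of $u_{1/2}$ and gives $\theta_{23}$ probability close to $1/7$. In that state agent 2's counts are $(\frac t4+j,\frac t4+w,\frac t4-w,\frac t4-j)$, with $w$ of order $\sqrt t$. He is outside the $\eps$-ball unless $w=0$. So the events used by Cripps (2024) are not $q$-evident at large such $t$ when $q>6/7$. A replacement cannot be tailored to $\theta_{23}$, because it must work in the other five states $\theta_{ij}$ too.
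\end{example}

\begin{definition}
Let $0<\eps\le\frac12$ and $g(u):=u+\eps u(1-u)$. For $\mu\in\Delta(X_\ell)$ with support $R$, define
$$
N_\eps(\mu):=\left\{\nu\in\Delta(X_\ell):\ \nu(R)\ge1-\eps,\ \ \nu(Y)\le\nu(R)\,g(\mu(Y))\ \text{for all }Y\subset R\right\}.
$$
\end{definition}

The constraints for $Y=\emptyset$ and $Y=R$ always hold, and all the other constraints are strict at $\nu=\mu$. Thus $N_\eps(\mu)$ is a neighborhood of $\mu$ in $\Delta(X_\ell)$. Its members satisfy $\nu(Y)\le\eps+\mu(Y)+\eps/4$ for every $Y\subset X_\ell$, so they are within $2\eps$ of $\mu$.

Say that $x\in X^\theta_\ell$ and $y\in X^\theta_k$ are \emph{linked} in state $\theta$ if $\pi^\theta_{\ell k}(x,y)>0$. Each connected component of this bipartite graph has two sides, $D\subset X^\theta_\ell$ and $D'\subset X^\theta_k$. In state $\theta$, agent $\ell$'s signal is in $D$ exactly when agent $k$'s is in $D'$. (The component is the common part of G\'acs and K\"orner, 1973.) Let $W^\theta_{\ell k}$ be the linear span of the vectors $\phi^\theta_\ell1_D$. It contains $\phi^\theta_\ell$, and
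\begin{equation}\label{block}
(\phi^\theta_\ell1_D)M^\theta_{\ell k}=\phi^\theta_k1_{D'}.
\end{equation}

\begin{lemma}\label{curve}
Let $M=M^\theta_{\ell k}$, let $\mu\in W^\theta_{\ell k}$ be a probability vector, and let $a>0$ be no larger than any positive value of $\mu(x)M(x,y)$. At every $\omega\in\Omega$ with state $\theta$,
$$
\hat\phi_{\ell t}\in N_\eps(\mu)\ \text{ and }\ \|\hat\phi_{kt}-\hat\phi_{\ell t}M\|\le\tfrac12\eps a^2
\quad\Longrightarrow\quad\hat\phi_{kt}\in N_\eps(\mu M).
$$
\end{lemma}

\begin{proof}
Write $\nu=\hat\phi_{\ell t}$, $\nu'=\hat\phi_{kt}$ and $\mu'=\mu M$. By (\ref{block}), the supports $R$ of $\mu$ and $R'$ of $\mu'$ are the two sides of one union of components. Hence $\nu'(R')=\nu(R)\ge1-\eps\ge\frac12$.

Fix $Y'\subset R'$ and let $m(x):=\sum_{y\in Y'}M(x,y)$. This vanishes on $X^\theta_\ell\setminus R$. For $s\in(0,1)$ put $Y_s:=\{x\in R:m(x)>s\}$.

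\emph{Case 1: $m$ takes only the values $0$ and $1$.} Agent $k$'s signal is then in $Y'$ exactly when agent $\ell$'s is in $Y_{1/2}$. So
$$
\nu'(Y')=\nu(Y_{1/2})\le\nu(R)g(\mu(Y_{1/2}))=\nu'(R')g(\mu'(Y')).
$$

\emph{Case 2: $0<m(x_0)<1$ for some $x_0\in R$.} The function $v(s):=\mu(Y_s)$ has integral $\mu'(Y')$. It satisfies $v(s)-v(s')\ge\mu(x_0)$ whenever $s<m(x_0)\le s'$. Its variance under the uniform distribution is therefore
$$
\sigma^2=\iint_{s<s'}(v(s)-v(s'))^2\,ds\,ds'\ \ge\ \mu(x_0)m(x_0)\cdot\mu(x_0)(1-m(x_0))\ \ge\ a^2 .
$$
Since $g$ is quadratic,
\begin{align*}
(\nu M)(Y')=\int_0^1\nu(Y_s)\,ds&\le\nu(R)\int_0^1g(v(s))\,ds\\
&=\nu(R)\left[g(\mu'(Y'))-\eps\sigma^2\right]\le\nu'(R')g(\mu'(Y'))-\tfrac12\eps a^2 .
\end{align*}
By hypothesis $\nu'(Y')\le(\nu M)(Y')+\frac12\eps a^2$, so the constraint for $Y'$ holds.
\end{proof}

\subsection{What Is Commonly Learned}

The set $N_\eps(\phi^\theta_\ell)$ depends only on agent $\ell$'s marginal. She can therefore use it without knowing which state in $Q_\ell(\theta)$ has occurred.

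\begin{proposition}\label{what}
Let the distributions $(\pi^\theta)_{\theta\in\Theta}$ be arbitrary. For every $E\subset\Theta$, every $\theta\in\Theta$ and every $q\in(0,1)$ that is not critical,\footnote{Critical values must be excluded. Let everyone see one coin, whose probability of heads is $\frac12,\frac12,\frac13,\frac23$ in four equally likely states, and let $E$ contain the first and third states. Then $C^{1/2}_t(E)$ is the event that at most half the tosses are heads. Its probability in the first state tends to $\frac12$.}
$$
\lim_{t\to\infty}\PP^\theta(C^q_t(E))=\begin{cases}1&\text{if }\theta\in c^q(E),\\0&\text{otherwise.}\end{cases}
$$
In particular, $E$ is commonly learned if and only if it is commonly identified.\footnote{Cripps (2024, Proposition 1) writes the condition as $E\in\QI$. It should be read as allowing unions of cells, since a union of commonly learned sets is commonly learned.}
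\end{proposition}

\begin{proof}
The function $H(\cdot\|\phi^\theta_\ell)$ is continuous on $\Delta(X^\theta_\ell)$ and zero at $\phi^\theta_\ell$. For $\theta'\notin Q_\ell(\theta)$, the function $H(\cdot\|\phi^{\theta'}_\ell)$ is lower semicontinuous and positive there. So we can choose $\eps$ and $\beta>0$ such that, for all such $\ell,\theta,\theta'$, the second function exceeds the first by at least $\beta$ on $N_\eps(\phi^\theta_\ell)\cap\Delta(X^\theta_\ell)$. Define
$$
I_t(\theta):=\{\theta\}\cap\{\hat\phi_{\ell t}\in N_\eps(\phi^\theta_\ell)\text{ for all }\ell\},\qquad I_t(G):=\bigcup_{\theta\in G}I_t(\theta).
$$
The events $I_t(\theta)$ are disjoint, and $\PP^\theta(I_t(\theta))\to1$ by the law of large numbers.

\emph{(1) Beliefs on $I_t(\theta)$.} By (\ref{bayes}), agent $\ell$ gives the states outside $Q_\ell(\theta)$ total probability at most $e^{-\beta t}/\pmin$. Within $Q_\ell(\theta)$ her posterior is proportional to the prior.

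Let $a$ be the smallest positive entry of any pairwise marginal. For $\theta'\in Q_\ell(\theta)$ we have $\hat\phi_{\ell t}\in N_\eps(\phi^{\theta'}_\ell)$. Lemma \ref{curve} with $\mu=\phi^{\theta'}_\ell$, together with (\ref{hoeff}), gives
\begin{equation}\label{stay}
\PP^{\theta'}(I_t(\theta')\mid h_{\ell t})\ge1-L2^ne^{-\eps^2a^4t/2}.
\end{equation}
It follows that, for every $G\subset\Theta$,
\begin{equation}\label{lim}
\PP(I_t(G)\mid h_{\ell t})\to p(G\mid Q_\ell(\theta))\quad\text{uniformly on }I_t(\theta).
\end{equation}

\emph{(2) The two belief operators agree.} Suppose an event $F$ satisfies $F\cap I_t(\Theta)=I_t(G)$. Then
$$
\PP(I_t(G)\mid h_{\ell t})\le\PP(F\mid h_{\ell t})\le1-\PP(I_t(\Theta\setminus G)\mid h_{\ell t}).
$$
By (\ref{lim}), both bounds converge uniformly on $I_t(\theta)$ to $p(G\mid Q_\ell(\theta))$, which differs from $q$. So there is a date $T$, independent of $F$ and $G$, such that for $t\ge T$
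$$
F\cap I_t(\Theta)=I_t(G)\quad\Longrightarrow\quad B^q_t(F)\cap I_t(\Theta)=I_t(b^q(G)).
$$

\emph{(3) Iteration.} Start from $F=G=E$, apply this implication repeatedly, and intersect. For $t\ge T$ we obtain $C^q_t(E)\cap I_t(\Theta)=I_t(c^q(E))$. The limit follows because $\PP^\theta(I_t(\theta))\to1$.

For the last claim, recall that when $q>1-\pmin$ we have $E\subset c^q(E)$ exactly when $E$ is commonly identified. Lowering $q$ only enlarges $C^q_t(E)$.
\end{proof}

Private signals carry no information about correlation beyond what the marginals reveal. The same proof allows any amount of uncertainty about it.

\begin{corollary}\label{unknown}
Suppose that after $\theta$ is drawn, the joint distribution $\pi$ is drawn once, unobserved, from an arbitrary prior on the distributions with marginals $(\phi^\theta_\ell)_\ell$. Signals are then i.i.d.\ from $\pi$. The conclusions of Proposition \ref{what} still hold.
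\end{corollary}

\begin{proof}
The definition of $I_t(\theta)$ and the posteriors over $\Theta$ are unchanged. Given $\theta'$, the history $h_{\ell t}$ is independent of $\pi$. So (\ref{stay}) holds with its right side averaged over the prior of $\pi$, where now $a=a(\pi)>0$. This average tends to one by dominated convergence, which gives (\ref{lim}).
\end{proof}

\section{The Speed of Common Learning}

We return to the model of Section 2 and fix a nonempty commonly identified set $Q$. A sequence of probabilities $P_t$ has \emph{exponent} $r\in[0,\infty]$ if $-t^{-1}\log P_t\to r$. To find the exponent of a failure of common belief, we must consider histories that are far from every marginal.

\subsection{Safe and Exposed Types}

A \emph{type} is a triple $z=(\ell,S,\nu)$, where $S$ is a nonempty subset of $X^\theta_\ell$ for some $\theta$, and $\nu\in\Delta(S)$. Agent $\ell$'s type at date $t$ is $z_{\ell t}:=(\ell,\supp\hat\phi_{\ell t},\hat\phi_{\ell t})$. We record $S$ because a signal of vanishing frequency can still rule out a state. The set $Z$ of types is a finite disjoint union of simplices, one for each $(\ell,S)$, and is compact. Distances between types are taken within a simplex.

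Let $H^\theta(z):=H(\nu\|\phi^\theta_\ell)$ if $S\subset X^\theta_\ell$, and $H^\theta(z):=\infty$ otherwise. On each simplex, $H^\theta$ is either finite and continuous or identically infinite. The difference of two finite functions $H^\theta$ and $H^{\theta'}$ is linear in $\nu$. Define
$$
V(z):=\min_\theta H^\theta(z),\qquad A(z):=\{\theta:H^\theta(z)=V(z)\}.
$$
Thus $V$ is finite and continuous, and $A(z)$ is the set of states that fit $z$ best.

\begin{definition}
A \emph{successor} of $z=(\ell,S,\nu)$ through $\theta\in A(z)$ is a type $(k,S',\nu M^\theta_{\ell k})$, with $k\ne\ell$, such that in state $\theta$ every signal in $S$ is linked to one in $S'$, and every signal in $S'$ is linked to one in $S$.

A type is \emph{safe} if it belongs to a closed set $K\subset Z$ that contains all successors of its members and has $A(z)\subset Q$ for all $z\in K$. Otherwise it is \emph{exposed}.
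\end{definition}

A successor is what the agent expects another agent to have seen in one of the best-fitting states. Each type has finitely many successors. There is at least one for every $k\ne\ell$ and $\theta\in A(z)$, obtained by letting $S'$ contain all the signals linked to $S$.

The two exponents of interest are, with $\inf\emptyset=\infty$,
$$
\lambda^\theta(Q):=\inf\{H^\theta(z):z\text{ is exposed}\},\qquad
\rho(Q):=\inf\{H^\theta(z):\theta\in Q,\ A(z)\not\subset Q\}.
$$
The second depends only on the marginals. When finite it is attained, because $\{z:A(z)\not\subset Q\}$ is compact. It is positive, because $H^\theta(z)=0$ implies $A(z)\subset Q_\ell(\theta)$.

\setcounter{example}{0}
\begin{example}[Continued]
Let $Q=\Theta\setminus\{\theta_*\}$ and let the true state be $\theta_0$. Each agent's posterior depends only on $t$ and on the share $f$ of that agent's signals in $\{1,2\}$. The log likelihood ratio per period of $\theta_*$ against $\theta_{12}$ is
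\begin{align*}
f\log\tfrac85+(1-f)\log\tfrac25&<-0.01&&\text{for agent 1, if }f\le0.65,\\
f\log(1-\gamma)+(1-f)\log(1+\gamma)&\le\tfrac12\log(1-\gamma^2)&&\text{for agent 2, if }f\ge0.5.
\end{align*}
Their mean shares are $0.5$ and $0.8$. For any $q<1$ and large $t$, Hoeffding's inequality gives
$$
\PP^{\theta_0}(\neg B^q_t(Q))\le e^{-0.045t}+e^{-0.18t}.
$$

Now let agent 1's empirical measure approach $u_{(1-\gamma)/2}$. She is nearly sure of $Q$, but gives probability close to $1/7$ to $\theta_{12}$. In that state agent 2 has the same share as she does, and so he is nearly sure of $\theta_*$. Her limiting type is exposed, and second-order $q$-belief fails for $q>6/7$. As $H(u_{(1-\gamma)/2}\|u_{1/2})\le\gamma^2$, (\ref{types}) gives
$$
\PP^{\theta_0}(\neg C^q_t(Q))\ge e^{-\gamma^2t-o(t)}.
$$
The ratio of the two rates grows without bound as $\gamma\to0$. Agent 2 learns quickly in the true state, but agent 1 can never exclude a state in which he learns slowly.
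\end{example}

The difficulty in showing that safe types attain common belief is that small prediction errors might accumulate over infinitely many orders of belief. A strict fall in $V$ absorbs such errors. The next lemma, proved in the Appendix, describes the steps at which $V$ does not fall.

\begin{lemma}\label{finite}
\begin{enumerate}
\item If $z'$ is a successor of $z=(\ell,S,\nu)$ through $\theta$, and belongs to agent $k$, then $V(z')\le H^\theta(z')\le V(z)$. If $V(z')=V(z)$, then $\nu\in W^\theta_{\ell k}$.
\item From any type, only finitely many types can be reached by chains of successors along which $V$ is constant.
\end{enumerate}
\end{lemma}

For $s<\rho(Q)$, the closed set $K_s:=\{z:\min_{\theta\in Q}H^\theta(z)\le s\}$ has $A(z)\subset Q$ throughout. By part (1) it contains the successors of its members. So its members are safe, and
\begin{equation}\label{compare}
\lambda^\theta(Q)\ge\rho(Q)>0\qquad\text{for all }\theta\in Q.
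\end{equation}

Call a set $U\subset Z$ \emph{secure} if there are $\delta>0$ and $T$ such that, for all $t\ge T$ and all $\ell$,
\begin{equation}\label{secure}
z_{\ell t}\in U\quad\Longrightarrow\quad\PP\left(Q\cap\{z_{kt}\in U\text{ for all }k\}\mid h_{\ell t}\right)\ge1-e^{-\delta t}.
\end{equation}
A finite union of secure sets is secure, and so is the empty set.

\begin{lemma}\label{key}
Every safe type is in the interior of a secure set.
\end{lemma}

\begin{proof}
Let $K$ be a set as in the definition of safety, and let $G$ be the union of the interiors of all secure sets. Suppose $K\setminus G$ is nonempty. It is compact, so some $z_0$ minimizes $V$ on it.

Let $O\subset K$ consist of $z_0$ and all types reachable from it with $V$ constant. This set is finite by Lemma \ref{finite}. Let $O'\subset K$ be the finite set of successors of members of $O$ that are not in $O$. On $O'$ we have $V<V(z_0)$, so $O'\subset G$. Hence some secure set $U'$ contains $O'$ in its interior.

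Choose $\eps\in(0,\frac12]$ and $\beta>0$ so small that:
\begin{itemize}
\item[(a)] every type within $3\eps$ of a member of $O'$ is in $U'$;
\item[(b)] every positive entry of the measure of a member of $O\cup O'$ exceeds $3\eps$;
\item[(c)] if $\tilde z$ is within $2\eps$ of $z\in O$, then $H^{\theta'}(\tilde z)\ge H^\theta(\tilde z)+\beta$ for all $\theta\in A(z)$ and $\theta'\notin A(z)$.
\end{itemize}
Let $a$ be the smallest positive value of $\mu(x)M^\theta_{\ell k}(x,y)$ over $z=(\ell,S,\mu)\in O$, $\theta\in A(z)$ and $k\ne\ell$. Put $\eta:=\frac12\eps a^2\le\eps$ and
$$
U:=U'\cup\bigcup_{(\ell,S,\mu)\in O}\{(\ell,S,\nu):\nu\in N_\eps(\mu)\cap\Delta(S)\}.
$$
The type $z_0$ is interior to $U$. We obtain a contradiction by showing that $U$ is secure.

If $z_{\ell t}\in U'$, the required bound follows from the security of $U'$. Otherwise $z_{\ell t}=(\ell,S,\nu)$ with $\nu\in N_\eps(\mu)$ for some $z=(\ell,S,\mu)\in O$. By (c) and (\ref{bayes}), agent $\ell$ gives $A(z)\subset Q$ probability at least $1-e^{-\beta t}/\pmin$.

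Suppose the state is $\theta\in A(z)$ and that $\|\hat\phi_{kt}-\nu M^\theta_{\ell k}\|\le\eta$ for an agent $k\ne\ell$. We claim that $z_{kt}\in U$. The measure $\hat\phi_{kt}$ is within $3\eps$ of $\mu':=\mu M^\theta_{\ell k}$, which is the measure of some successor of $z$. By (b), the set $S':=\supp\hat\phi_{kt}$ contains $\supp\mu'$. The two agents' signals in each period are linked, so $z':=(k,S',\mu')$ is a successor of $z$ through $\theta$. There are two cases.
\begin{itemize}
\item If $z'\in O'$, then $z_{kt}\in U'$ by (a).
\item If $z'\in O$, then $V(z')=V(z)$, so $\mu\in W^\theta_{\ell k}$ by Lemma \ref{finite}. Lemma \ref{curve} gives $\hat\phi_{kt}\in N_\eps(\mu')$, and so $z_{kt}\in U$.
\end{itemize}
This proves the claim. By (\ref{hoeff}), the probability in (\ref{secure}) is at least $1-e^{-\beta t}/\pmin-L2^ne^{-2\eta^2t}$. Thus $U$ is secure.
\end{proof}

\subsection{Rates of Common Learning}

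\begin{proposition}\label{state}
Let $Q$ be commonly identified, let $\theta\in Q$, and write $q_t(\delta):=1-e^{-\delta t}$.
\begin{enumerate}
\item If $r<\lambda^\theta(Q)$, then for some $\delta>0$ and all large $t$,
$$\PP^\theta\big(\neg C^{q_t(\delta)}_t(Q)\big)\le e^{-rt}.$$
Hence the same bound holds eventually for every fixed $q<1$.
\item If $r>\lambda^\theta(Q)$, then for every $\delta>0$ and all large $t$,
$$\PP^\theta\big(\neg C^{q_t(\delta)}_t(Q)\big)\ge e^{-rt}.$$
\item Under Assumption \ref{fs}, there is $q_0<1$ such that $\PP^\theta(\neg C^q_t(Q))$ has exponent $\lambda^\theta(Q)$ for every fixed $q\in(q_0,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For part (1), take $r<s<\lambda^\theta(Q)$. The set $\{z:H^\theta(z)\le s\}$ is compact and its members are safe. By Lemma \ref{key} it is covered by finitely many secure sets, and hence by one, $U$. Let $\delta$ be its constant in (\ref{secure}), and let $F_t:=\{z_{\ell t}\in U\text{ for all }\ell\}$.

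For large $t$, the event $F_t$ is $q_t(\delta)$-evident and contained in $B^{q_t(\delta)}_t(Q)$. By Result \ref{ms} it is contained in $C^{q_t(\delta)}_t(Q)$. By (\ref{types}), $\PP^\theta(\neg F_t)\le L(t+1)^ne^{-st}$, which is eventually below $e^{-rt}$.

Parts (2) and (3) are infection arguments in the tradition of Rubinstein (1989). They are proved in the Appendix.
\end{proof}

The delay seen in the example disappears when we condition on $Q$ as a whole. When $Q$ is a single state, and the marginals are distinct and have full support, the next proposition is the rate theorem of FII.

\begin{proposition}\label{event}
Let the distributions $(\pi^\theta)_{\theta\in\Theta}$ be arbitrary and let $Q\ne\emptyset$ be commonly identified. There is $q_0<1$ such that, for every $q\in(q_0,1)$, both
$$
\PP(\neg B^q_t(Q)\mid Q)\qquad\text{and}\qquad\PP(\neg C^q_t(Q)\mid Q)
$$
have exponent $\rho(Q)$. If all the marginals $\phi^\theta_\ell$ have full support and $Q\ne\Theta$, this holds for every $q\in(0,1)$, and $\rho(Q)$ is the smallest Chernoff distance between $Q$ and its complement:
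\begin{equation}\label{chernoff}
\rho(Q)=\min_{\ell,\ \theta\in Q,\ \theta'\notin Q}\ \ \min_{\nu\in\Delta(X_\ell)}\ \max\left\{H(\nu\|\phi^\theta_\ell),\,H(\nu\|\phi^{\theta'}_\ell)\right\}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{(1) The upper bound.} We have $C^q_t(Q)\subset B^q_t(Q)$. By (\ref{compare}) and Proposition \ref{state}(1), both probabilities are eventually at most $e^{-rt}$, for any $q<1$ and any $r<\rho(Q)$. It remains to bound the first probability from below when $\rho(Q)<\infty$.

\emph{(2) The lower bound.} Choose $\theta\in Q$, $z=(\ell,S,\nu)$ and $\theta'\in A(z)\setminus Q$ with $H^\theta(z)=\rho(Q)$. For large $t$ there are empirical measures $\nu_t$ with support $S$ and $\|\nu_t-\nu\|=O(1/t)$. On this simplex each difference $H^{\theta''}-H^{\theta'}$ is linear or identically infinite, and it is nonnegative at $z$. So it is at least $-O(1/t)$ at $\nu_t$.

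By (\ref{bayes}), an agent who observes $\nu_t$ gives $\theta'$ probability at least some constant $1-q_0>0$. She does not $q$-believe $Q$ if $q>q_0$. By (\ref{types}), $\PP^\theta(\hat\phi_{\ell t}=\nu_t)$ has exponent $\rho(Q)$. This gives the lower bound.

\emph{(3) Full-support marginals.} Call the right side of (\ref{chernoff}) $d$. If $\theta'\in A(z)\setminus Q$ and $\theta\in Q$, then $H^\theta(z)=\max\{H^\theta(z),H^{\theta'}(z)\}\ge d$. Hence $\rho(Q)\ge d$.

Let $(\ell,\theta,\theta',\nu)$ attain $d$. Let $f$ and $f'$ be the minima of $H(\cdot\|\phi^{\theta''}_\ell)$ over $\theta''\in Q$ and over $\theta''\notin Q$ respectively. Follow the two line segments from $\phi^\theta_\ell$ to $\nu$ to $\phi^{\theta'}_\ell$. By convexity of relative entropy, $\min\{f,f'\}\le d$ along this path. The continuous function $f-f'$ is negative at the start and positive at the end. At its last zero $\mu$, some best-fitting state lies outside $Q$ and $f(\mu)\le d$. So $\rho(Q)=f(\mu)=d$.

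At every later point $\mu'$ of the path, $f>f'$. Along empirical measures converging to $\mu'$, the posterior on $Q$ therefore tends to zero. For any $q\in(0,1)$, (\ref{types}) now gives $\PP(\neg B^q_t(Q)\mid Q)\ge e^{-tf(\mu')-o(t)}$. Let $\mu'\to\mu$.
\end{proof}

\section{Conclusion}

With finitely many states and finite i.i.d.\ signals, the marginals alone determine which sets of states are commonly learned. For $q$ near one, they also determine the rate of common learning conditional on such a set. In a particular state, common learning can be much slower than individual learning, because an agent must allow for what others would believe in states she cannot exclude. We have not determined the limits in Proposition \ref{what} at critical $q$, or the exact rate in each state for fixed $q$ when Assumption \ref{fs} fails.

\section*{References}

Cover, T. M., and J. A. Thomas (1991): \emph{Elements of Information Theory}. New York: Wiley.

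Cripps, M. W. (2024): ``Common Identification and Common Learning,'' arXiv:2406.20029.

Cripps, M. W., J. C. Ely, G. J. Mailath, and L. Samuelson (2008): ``Common Learning,'' \emph{Econometrica}, 76, 909--933.

Frick, M., R. Iijima, and Y. Ishii (2023): ``Learning Efficiency of Multiagent Information Structures,'' \emph{Journal of Political Economy}, 131, 3377--3414.

G\'acs, P., and J. K\"orner (1973): ``Common Information Is Far Less than Mutual Information,'' \emph{Problems of Control and Information Theory}, 2, 149--162.

Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

Lov\'asz, L., and M. Simonovits (1990): ``The Mixing Rate of Markov Chains, an Isoperimetric Inequality, and Computing the Volume,'' \emph{Proceedings of the 31st Annual Symposium on Foundations of Computer Science}, 346--354.

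McNaughton, R., and Y. Zalcstein (1975): ``The Burnside Problem for Semigroups,'' \emph{Journal of Algebra}, 34, 292--299.

Monderer, D., and D. Samet (1989): ``Approximating Common Knowledge with Common Beliefs,'' \emph{Games and Economic Behavior}, 1, 170--190.

Rospuskova, O., O. Tamuz, and J. Zhang (2026): ``Local Global Games and Network Common Learning,'' arXiv:2607.28821.

Rubinstein, A. (1989): ``The Electronic Mail Game: Strategic Behavior under `Almost Common Knowledge','' \emph{American Economic Review}, 79, 385--391.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{finite}}

\paragraph{Part (1):}
Let $f:=\nu/\phi^\theta_\ell$ on $X^\theta_\ell$, and let $\psi(u):=u\log u$. Let $\mathbb E^\theta$ denote expectation under $\pi^\theta$. The density of $\nu M^\theta_{\ell k}$ with respect to $\phi^\theta_k$ is $\mathbb E^\theta[f(x_\ell)\mid x_k]$. Since $S'\subset X^\theta_k$, Jensen's inequality gives
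$$
V(z')\le H^\theta(z')=\mathbb E^\theta\,\psi\big(\mathbb E^\theta[f(x_\ell)\mid x_k]\big)\le\mathbb E^\theta\,\psi(f(x_\ell))=H^\theta(z)=V(z).
$$
The function $\psi$ is strictly convex. So equality requires $f$ to be constant on the signals linked to any given $y\in X^\theta_k$. Then $f$ is constant on each component, which says that $\nu\in W^\theta_{\ell k}$.

\paragraph{Part (2):}
By (\ref{block}) and $\phi^\theta_\ell(D)=\phi^\theta_k(D')$, the restriction of $M^\theta_{\ell k}$ to $W^\theta_{\ell k}$ is a linear isometry onto $W^\theta_{k\ell}$. Its inverse is the restriction of $M^\theta_{k\ell}$. Call these finitely many maps generators.

Let $\mathcal G$ consist of the identity maps of the spaces $\mathbb R^{X_\ell}$ and all compositions of generators with matching agents. Each composition is taken on the subspace where it is defined. Every member of $\mathcal G$ is a linear isometry between two subspaces, and its inverse is in $\mathcal G$. By part (1), it is enough to prove that $\mathcal G$ is finite. We use downward induction on the dimension $d$ of the domain, in the spirit of finiteness theorems for matrix semigroups (McNaughton and Zalcstein, 1975).

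No domain has dimension above $n$. Suppose that finitely many members of $\mathcal G$ have domains of dimension above $d$. Let $w=g_m\circ\dots\circ g_1$ have a domain of dimension $d$. The maps $w_j:=g_j\circ\dots\circ g_1$, with $w_0$ an identity, have decreasing domains. At the first $j$ where the dimension is $d$, the domain of $w_j$ equals that of $w$. Either $j=0$, or $w_j=g_j\circ w_{j-1}$ with $w_{j-1}$ drawn from a finite set. So there are finitely many possible domains for $w$. Applying this to $w^{-1}$ shows that there are finitely many possible ranges.

The unit ball of each subspace is a polytope. A linear isometry between two subspaces maps vertices to vertices and is determined by their images. So there are finitely many isometries between any given domain and range. This completes the induction. \qed

\subsection*{Proof of Proposition \ref{state}(2)}

Fix $\delta>0$ and write $C_t:=C^{q_t(\delta)}_t(Q)$. Call a history at date $t$ \emph{confident} if it gives probability at least $q_t(\delta)$ to each of $Q$ and $C_t$. By Result \ref{ms}, every agent's history is confident on $C_t$.

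Say that a sequence of histories \emph{approaches} $z=(\ell,S,\nu)$ if their types converge to $z$ and the number of occurrences of each signal in $S$ tends to infinity. Let $K$ be the set of types approached by some sequence of confident histories. A diagonal argument shows that $K$ is closed. We will show that its members are safe.

Let confident histories $h_t$, indexed by a subsequence of dates, approach $z=(\ell,S,\nu)$. Take $\theta'\in A(z)$. By (\ref{bayes}) and the continuity of $H^{\theta'}-V$ at $z$, we have $\PP(\theta'\mid h_t)\ge e^{-o(t)}$. This eventually exceeds $e^{-\delta t}$, so $\theta'\in Q$. Hence $A(z)\subset Q$.

Now let $z'=(k,S',\nu M^{\theta'}_{\ell k})$ be a successor of $z$ through $\theta'$. Choose integers $m_t\to\infty$, with $m_t=o(t)$, such that each signal in $S$ occurs at least $nm_t$ times in $h_t$. Prescribe some of agent $k$'s signals as follows.
\begin{itemize}
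\item For each linked pair $(x,y)\in S\times S'$, prescribe $y$ in $m_t$ periods in which agent $\ell$ saw $x$. Use different periods for different pairs.
\item In every remaining period in which agent $\ell$ saw an $x$ with $\nu(x)=0$, prescribe some $y\in S'$ linked to $x$.
\end{itemize}
These prescriptions concern $o(t)$ periods. Given $\theta'$ and $h_t$, they are met with probability $e^{-o(t)}$. In all other periods agent $k$'s signal lies in $\supp(\nu M^{\theta'}_{\ell k})\subset S'$. Conditional on the prescriptions as well, the mean of $\hat\phi_{kt}$ converges to $\nu M^{\theta'}_{\ell k}$. By Chebyshev's inequality, $\hat\phi_{kt}$ is within $t^{-1/4}$ of this mean with probability tending to one.

Let $G_t$ be the event that the state is $\theta'$, agent $\ell$ sees $h_t$, the prescriptions are met, and this last bound holds. Then $\PP(G_t\mid h_t)\ge e^{-o(t)}$, whereas $\PP(\neg C_t\mid h_t)\le e^{-\delta t}$. So $G_t$ eventually meets $C_t$. Agent $k$'s histories at points of $G_t\cap C_t$ are confident and approach $z'$. Thus $z'\in K$, and every member of $K$ is safe.

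Finally, let $r>\lambda^\theta(Q)$ and choose an exposed type $z=(\ell,S,\nu)$ with $H^\theta(z)<r$. For all large $t$, choose empirical measures $\nu_t\to\nu$ with support $S$ and with $t\nu_t(x)\to\infty$ for each $x\in S$. Since $z\notin K$, eventually no history with empirical measure $\nu_t$ is confident. So $\{\hat\phi_{\ell t}=\nu_t\}\subset\neg C_t$. By (\ref{types}), this event eventually has $\PP^\theta$-probability at least $e^{-rt}$. \qed

\subsection*{Proof of Proposition \ref{state}(3)}

In view of part (1), we need only bound the probability of failure from below when $\lambda^\theta(Q)<\infty$. Under Assumption \ref{fs} all signals are linked. So the set $S$ affects neither $H^\theta$ nor the successors of a type, and we suppress it.

\paragraph{Step 1: the infimum is attained on a finite chain.}
All the prediction matrices are strictly positive. So for some $\kappa\in(0,1)$, each can be written as $(1-\kappa)J+\kappa M'$, where $J$ has uniform rows and $M'$ is stochastic. Relative entropy is jointly convex and is not increased by $M'$. Hence $V(z')\le\kappa V(z)$ for every successor $z'$ of $z$.

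Choose $m$ with $s:=\kappa^m\max_ZV<\rho(Q)$. Suppose that all types reachable from $z$ in at most $m$ steps have $A\subset Q$. Those reached in $m$ steps then lie in $K_s$. Adding this finite set of types to $K_s$ gives a closed set which shows that $z$ is safe.

Therefore $(\ell_0,\mu_0)$ is exposed exactly when, for some $j\le m$, there are $(\ell_i,\mu_i,\theta_i)_{i=0}^j$ with
\begin{equation}\label{chain}
\theta_i\in A(\ell_i,\mu_i),\qquad \theta_j\notin Q,\qquad \ell_{i+1}\ne\ell_i\ \text{ and }\ \mu_{i+1}=\mu_iM^{\theta_i}_{\ell_i\ell_{i+1}}\ \ (i<j).
\end{equation}
For given agents and states, these are weak linear inequalities in $\mu_0$. So the exposed types form a finite union of polytopes. We may thus fix a chain (\ref{chain}) with $H(\mu_0\|\phi^\theta_{\ell_0})=\lambda^\theta(Q)$.

\paragraph{Step 2: sampling noise breaks the ties along the chain.}
Let $\phi_i:=\phi^{\theta_i}_{\ell_i}$ and $P_i:=\{\nu:\theta_i\in A(\ell_i,\nu)\}$. The set $P_i$ is convex and contains $\mu_i$. For some $\eta>0$, it also contains every vector that sums to one and is within $\eta$ of $\phi_i$. By convexity, for $\tau\in(0,1]$ and any probability vector $\nu$,
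\begin{equation}\label{cone}
\|\nu-\mu_i-\tau(\phi_i-\mu_i)\|\le\tau\eta\quad\Longrightarrow\quad\nu\in P_i.
\end{equation}
Put $r_0:=2$, $s_i:=(r_i+1)/\eta$ and $r_{i+1}:=r_i+1+s_i$. Define the events
$$
R_{it}:=\{\hat\phi_{\ell_it}\in P_i,\ \|\hat\phi_{\ell_it}-\mu_i\|\le r_i/\sqrt t\}.
$$
On $R_{it}$ the state $\theta_i$ maximizes agent $\ell_i$'s likelihood, so she gives it probability at least $\pmin$.

Fix $i<j$. Condition on $\theta_i$ and on any sequence of her histories in $R_{it}$. By the central limit theorem for bounded independent arrays,
$$
\xi_t:=\sqrt t\,\big(\hat\phi_{\ell_{i+1}t}-\hat\phi_{\ell_it}M^{\theta_i}_{\ell_i\ell_{i+1}}\big)
$$
converges in distribution to a centered normal vector. Its covariance is the $\mu_i$-average of the multinomial covariances of the rows of the matrix. This does not depend on the sequence of histories. It is nondegenerate on the vectors that sum to zero, because the rows are strictly positive.

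Hence there is $\alpha\in(0,1)$ such that, for large $t$, all $i<j$ and all such histories, the event
$$
\|\xi_t-s_i(\phi_{i+1}-\mu_{i+1})\|<1
$$
has conditional probability at least $\alpha$. On this event, with $\tau=s_i/\sqrt t$, the measure $\hat\phi_{\ell_{i+1}t}$ is within $(r_i+1)/\sqrt t=\tau\eta$ of $\mu_{i+1}+\tau(\phi_{i+1}-\mu_{i+1})$. It is therefore within $r_{i+1}/\sqrt t$ of $\mu_{i+1}$, and by (\ref{cone}) it lies in $P_{i+1}$. Thus
$$
\PP(R_{i+1,t}\mid h_{\ell_it})\ge\alpha\pmin\qquad\text{on }R_{it}.
$$

\paragraph{Step 3: infection.}
Let $q>q_0:=1-\alpha\pmin$ and let $t$ be large. Since $\theta_j\notin Q$, the event $R_{jt}$ is disjoint from $B^q_t(Q)$. By Step 2 and backward induction, $R_{it}$ is disjoint from $[B^q_t]^{j-i+1}(Q)$. In particular $R_{0t}\subset\neg C^q_t(Q)$.

Choose empirical measures $\nu_t$ within $O(1/t)$ of $\mu_0+t^{-1/2}(\phi_0-\mu_0)$. By (\ref{cone}), eventually $\{\hat\phi_{\ell_0t}=\nu_t\}\subset R_{0t}$. By (\ref{types}), the $\PP^\theta$-probability of this event has exponent $H(\mu_0\|\phi^\theta_{\ell_0})=\lambda^\theta(Q)$. \qed

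\end{document}
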